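\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\I}{\mathcal I}
\newcommand{\Hh}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\diag}{\mathop {\rm diag}\nolimits}
\renewcommand{\Re}{\mathop {\rm Re}\nolimits}
\renewcommand{\Im}{\mathop {\rm Im}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{The Largest Crouzeix Ratio of a Weighted Shift Matrix with a Prescribed Numerical Range}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ be a $d\times d$ cyclic weighted shift matrix with nonzero weights. For $1\leq k\leq d{-}1$ we compute the maximum of $\|B^k\|$ over all $d\times d$ matrices $B$ having the same numerical range as $M$. It is given by an $L^1$ approximation problem on a union of intervals, and it is attained by a weighted shift. This yields the exact value of the largest Crouzeix ratio among the weighted shifts with this numerical range. For $d=4$, other matrices with the same numerical range can have a strictly larger ratio. We also show that, for every polynomial $f$, the maximum of $\|f(B)\|$ over the matrices with any given Kippenhahn polynomial is the infimum of the norms of the extensions of $f$ to an associated curve.
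\end{abstract}

\section{Introduction}
We are concerned with the cyclic weighted shifts
\[
M(\alpha_1,\dots,\alpha_d)=P_d\,\diag(\alpha_1,\dots,\alpha_d),\qquad d\geq2,
\]
where $P_d$ sends the basis vector $e_j$ to $e_{j-1}$ (indices modulo $d$), and with the Crouzeix ratio
\[
\psi(B)=\sup\{\|f(B)\|\,;\ f\hbox{ a polynomial},\ |f|\leq1\hbox{ on }W(B)\}.
\]
Here $W(B)$ is the numerical range, and we write $\psi_{cb}(B)$ when matrix-valued polynomials are allowed. Choi \cite{choi} proved $\psi(M)\leq2$ for weighted shifts. Crouzeix and Greenbaum \cite{cg} showed that $\psi(M)=\psi_{cb}(M)$ is realized by a power of the Riemann map, and that it is less than $2$ if no weight vanishes. The bound $2$, conjectured in \cite{crzx}, has since been established for all matrices, independently by Jin and by Lorist and Schwenninger (see \cite{ls}), and then for $\psi_{cb}$ in \cite{oai}.

It is noted in \cite[Remark\,2]{cg} that the matrices $M(2\sin t,2\cos t,0)$ share the same numerical range but not the same ratio. This suggests a question which the universal bound does not answer: {\em if the size and the numerical range are prescribed, how large can the ratio be?}

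Suppose that no weight of $M$ vanishes. Let $E\subset\R$ be the set of all eigenvalues of the matrices $e^{-i\theta}M+e^{i\theta}M^*$, $\theta\in\R$, and set
\begin{equation}\label{Lj}
L_j=\min\Big\{\int_E|q(t)|\,dt\,;\ q\hbox{ a real monic polynomial of degree }j\Big\}.
\end{equation}
We will prove that, for $1\leq k\leq d{-}1$,
\[
\max\{\|B^k\|\,;\ B\in\C^{d,d},\ W(B)=W(M)\}=\frac{4\,|\det M|}{L_{d-1-k}},
\]
and that a weighted shift attains the maximum. If $M$ is not normal, it follows that the largest ratio of a $d\times d$ weighted shift with numerical range $W(M)$ is
\[
\max_{1\leq k\leq d-1}\frac{4\,|\det M|\,c^k}{L_{d-1-k}},\qquad c=\varphi(\lambda)/\lambda .
\]
Here $\lambda$ is an eigenvalue of $M$, and $\varphi$ maps the interior of $W(M)$ conformally onto the unit disk $\D$, with $\varphi(0)=0$ and $\varphi'(0)>0$. (If $M$ is normal, all these ratios equal $1$.)

In Section~2 we treat an arbitrary matrix and an arbitrary polynomial, prescribing the Kippenhahn polynomial; for a generic matrix this is the same as prescribing the numerical range. The worst case is then identified with an extension problem on a curve. Section~3 proves the two formulas above. In Section~4 we show that weighted shifts, although extremal for each power, need not be extremal for $\psi$. Section~5 relates the results to earlier work.

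\section{Estimate on the Kippenhahn curve}
To $A\in\C^{d,d}$ we associate
\begin{align*}
&p_A(z,\eta)=\det(\eta I-A-zA^*),\qquad \I(A)=\{B\in\C^{d,d}\,;\ p_B=p_A\},\\
&\Gamma_A=\{(z,\eta)\in\C^2\,;\ |z|=1,\ p_A(z,\eta)=0\},\qquad H_A(\zeta)=\zeta^{-1}A+\zeta A^*.
\end{align*}
Up to a change of variables, $p_A$ is the Kippenhahn polynomial of $A$. It is monic in $\eta$, and we normalize its factors in the same way. For $|\zeta|=1$ the matrix $H_A(\zeta)$ is Hermitian and $A+\zeta^2A^*=\zeta H_A(\zeta)$. Hence $A+zA^*$ is normal for $|z|=1$, and
\begin{equation}\label{real}
\eta=z\,\bar\eta\quad\hbox{on }\Gamma_A.
\end{equation}
The largest eigenvalue of $H_A(\zeta)$ is $h(\zeta)=2\max\{\Re(\bar\zeta x)\,;\ x\in W(A)\}$. Therefore all the matrices in $\I(A)$ have the same numerical range. Conversely, if $W(B)=W(A)$, then $p_A$ and $p_B$ both vanish at the points $(\zeta^2,\zeta h(\zeta))$, so they have a common factor. Thus, in the generic case where $p_A$ is irreducible, $\I(A)$ is exactly the set of $d\times d$ matrices with numerical range $W(A)$; see also \cite{hs}.

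We will produce elements of $\I(A)$ from measures. A complex measure $\nu$ on $\Gamma_A$, with total variation $\|\nu\|$, is called {\em admissible} if $\int zF\,d\nu=0$ for all $F\in\C[z,\eta]$, and $\int f(\eta)\,d\nu\neq0$ for at least one polynomial $f$. Let $\Hh$ be the closure of $\C[z,\eta]$ in $L^2(|\nu|)$, and let $Z$ and $Y$ be the operators of multiplication by $z$ and $\eta$ on $\Hh$. Note that $Z$ is an isometry. We set
\[
\K=\Hh\ominus Z\Hh,\qquad B_\nu=\Pi\,Y|_\K,\qquad e=\Pi\,1,
\]
where $\Pi$ is the orthogonal projection onto $\K$.

\begin{lemma}\label{lem1}
Let $\nu$ be an admissible measure carried by the zero set of a factor $p$ of $p_A$. Then $0<\dim\K<\infty$, the polynomial $p_{B_\nu}$ divides $p$, and
\begin{equation}\label{low}
\Big|\int f(\eta)\,d\nu\Big|\leq\|\nu\|\,\|f(B_\nu)\|\quad\hbox{for every polynomial }f.
\end{equation}
Moreover, $B_\nu$ is an orthogonal direct summand of some matrix in $\I(A)$.
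\end{lemma}
\begin{proof}
We write $B$ for $B_\nu$. Since $Y$ leaves $Z\Hh$ invariant, we have $\Pi Y=B\Pi$ and $\Pi Z=0$ on $\Hh$, whence
\[
\Pi\,F(Z,Y)=F(0,B)\,\Pi\quad\hbox{for }F\in\C[z,\eta].
\]
Applying this to the constant function $1$, we see that $e$ is a cyclic vector for $B$. Taking $F=p$, we get $p(0,B)=0$. Hence $\K$ has finite dimension $n$.

Write $d\nu=\bar v\,d|\nu|$ with $|v|=1$. Then $v$ is orthogonal to $Z\Hh$, so
\[
\int f(\eta)\,d\nu=\langle f,v\rangle=\langle\Pi f,v\rangle=\langle f(B)e,v\rangle .
\]
This shows that $n>0$. It also gives \eqref{low}, because $\|e\|\leq\|v\|=\|\nu\|^{1/2}$.

For $x\in\K$ and $y\in\Hh$, relation \eqref{real} gives
\[
\langle Yx,Zy\rangle=\langle x,Yy\rangle=\langle x,B\Pi y\rangle=\langle B^*x,y\rangle=\langle ZB^*x,Zy\rangle .
\]
The component of $Yx$ in $Z\Hh$ is therefore $ZB^*x$, that is, $Yx=Bx+ZB^*x$. Let us expand $p(z,B+zB^*)=\sum_jz^jC_j$. Since $Y$ and $Z$ commute, we obtain
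\[
0=p(Z,Y)\,x=\sum_jZ^jC_j\,x\quad\hbox{for all }x\in\K.
\]
The subspaces $Z^j\K$ are mutually orthogonal, so every $C_j$ vanishes and $p(z,B+zB^*)=0$ for all $z$. The determinant of the vectors $(B+zB^*)^je$, $0\leq j<n$, is a polynomial in $z$ which is nonzero at $z=0$. Thus, for all but finitely many $z$, the minimal polynomial of $B+zB^*$ is $p_B(z,\cdot)$, and it divides $p(z,\cdot)$. The remainder in the division of $p$ by the monic polynomial $p_B$ in $\C[z][\eta]$ must then be zero.

For the last assertion, it suffices to write each irreducible factor $\tilde p$ of $p_A/p_B$ in the form $p_{\tilde B}$ and to take a direct sum. Define a measure $\tilde\nu$ by
\[
\int F\,d\tilde\nu=\frac1{2\pi}\int_0^{2\pi}\sum_{\eta\,;\ \tilde p(e^{i\theta},\eta)=0}F(e^{i\theta},\eta)\,d\theta,
\]
the roots being counted with multiplicity. If $F$ is a polynomial, the sum is symmetric in the roots, so it is a polynomial in $e^{i\theta}$. Also $\int1\,d\tilde\nu>0$. Hence $\tilde\nu$ is admissible. By the first part, $\tilde B=B_{\tilde\nu}$ has a nonconstant polynomial $p_{\tilde B}$ which divides $\tilde p$, and so $p_{\tilde B}=\tilde p$.
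\end{proof}

\begin{theorem}\label{th2}
For every $A\in\C^{d,d}$ and every polynomial $f$,
\[
\max_{B\in\I(A)}\|f(B)\|=\inf\Big\{\max_{\Gamma_A}|F|\,;\ F\in\C[z,\eta],\ F(0,\eta)=f(\eta)\Big\}.
\]
Consequently, $\sup_{B\in\I(A)}\psi(B)$ is the infimum of the constants $C$ such that every polynomial bounded by $1$ on $W(A)$ has an extension $F$ of this kind bounded by $C$ on $\Gamma_A$.
\end{theorem}
\begin{proof}
Let $m$ be the infimum in the first formula. If $B\in\I(A)$ and $F(0,\cdot)=f$, the matrix polynomial $z\mapsto F(z,B+zB^*)$ equals $f(B)$ at $z=0$. For $|z|=1$ it is a normal matrix whose eigenvalues are values of $F$ on $\Gamma_A$. The maximum principle gives $\|f(B)\|\leq m$.

For the converse we may assume $m>0$. The number $m$ is the distance in $C(\Gamma_A)$ from $f(\eta)$ to the subspace $z\,\C[z,\eta]$. By the Hahn--Banach theorem there is an admissible measure $\nu$ with $\|\nu\|=1$ and $\int f(\eta)\,d\nu=m$. Lemma~\ref{lem1} with $p=p_A$ provides $B\in\I(A)$ such that $\|f(B)\|\geq m$. The second statement follows by taking the supremum over $f$.
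\end{proof}

\section{The explicit bound}
From now on, $d\geq2$, $\omega=e^{2i\pi/d}$, and $A\in\C^{d,d}$ satisfies

\medskip
\noindent(H)\quad {\em $\omega\,W(A)=W(A)$, and $W(A)$ is neither a disk nor a point.}
\medskip

\noindent Weighted shifts with nonzero weights satisfy (H). Indeed, $M$ and $\omega M$ are unitarily similar, and if $h$ were constant the identity $\det(hI-H_M(\zeta))\equiv0$ would force $\det M=0$. Numerical ranges with this symmetry are studied in \cite{crzx2,lp}. We include a proof of the facts that we need.

\begin{lemma}\label{lem3}
Under {\rm(H)}, a matrix $B\in\C^{d,d}$ belongs to $\I(A)$ if and only if $W(B)=W(A)$. Furthermore $a:=(-1)^{d-1}\det A$ is nonzero, and there is a real monic polynomial $D$ of degree $d$ such that, for all $B\in\I(A)$,
\begin{equation}\label{disc}
\det(xI-H_B(\zeta))=D(x)-a\,\zeta^{-d}-\bar a\,\zeta^d,\qquad B^d=a\,I.
\end{equation}
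\end{lemma}
\begin{proof}
The function $h$ is continuous and nonconstant, and $h(\omega\zeta)=h(\zeta)$. If $\min h<x<\max h$, the set $S_x=\{\zeta\,;\ |\zeta|=1,\ h(\zeta)=x\}$ therefore has at least $2d$ points, and $\omega S_x=S_x$. Suppose that $W(B)=W(A)$ and that $x$ is not an eigenvalue of $B+B^*$. Then $\det(\zeta xI-B-\zeta^2B^*)$ is a nonzero polynomial in $\zeta$, of degree at most $2d$, which vanishes on $S_x$. It follows that $S_x$ has exactly $2d$ points, that $\det B\neq0$, and that
\[
\det(xI-H_B(\zeta))=\det(-B^*)\,\zeta^{-d}\prod_{s\in S_x}(\zeta-s).
\]
The same holds for $A$. Thus the determinants for $A$ and $B$ differ by a constant factor, for infinitely many $x$ and hence for all $x$. Both are monic in $x$, so they are equal and $p_B=p_A$.

Since $S_x$ consists of two orbits under $\omega$, only the powers $\zeta^{-d}$, $1$, $\zeta^d$ occur. This gives the first formula in \eqref{disc}. Setting $x=\eta/\zeta$, multiplying by $\zeta^d$ and letting $\zeta\to0$, we find $\det(\eta I-B)=\eta^d-a$, which gives the second.
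\end{proof}

Multiplying $A$ by a number of modulus one, we may assume that $a>0$; we set $\lambda=a^{1/d}$. The set of eigenvalues of the matrices $H_A(\zeta)$, $|\zeta|=1$, is
\[
E=\{x\in\C\,;\ D(x)\in[-2a,2a]\}\subset\R .
\]
It depends only on $d$ and $W(A)$, and $E=-E$ since $H_A(-\zeta)=-H_A(\zeta)$. By \eqref{disc}, none of the ordered eigenvalues of $H_A(\zeta)$ is constant, so $E$ is a finite union of nondegenerate intervals. We define $L_j$ by \eqref{Lj}.

\begin{theorem}\label{th4}
Assume {\rm(H)} and let $1\leq k\leq d{-}1$. Every $B\in\C^{d,d}$ with $W(B)=W(A)$ satisfies
\[
\|B^k\|\leq\frac{4\,|\det A|}{L_{d-1-k}},
\]
and equality holds for some $d\times d$ weighted shift with numerical range $W(A)$.
\end{theorem}
\begin{proof}
We set $\ell=d{-}k$ and $L=L_{\ell-1}$. Let $q$ be a polynomial realizing $L$, and let $\sigma$ be the sign of $q$ on $E$, extended by $0$ to $\R\setminus E$. Differentiating $\int_E|q+\varepsilon t^j|\,dt$ at $\varepsilon=0$, we get $\int\sigma t^j\,dt=0$ for $0\leq j<\ell{-}1$. Thus $\int\sigma t^{\ell-1}\,dt=\int\sigma q\,dt=L$. For $x\in\C\setminus E$ we introduce
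\[
g(x)=\int_E\frac{\sigma(t)}{x-t}\,dt,\qquad G(x)=\tanh\frac{g(x)}4 .
\]
We have $|\Im g|<\pi$, because $|\sigma|\leq1$ and $E$ is bounded. Hence $G$ is holomorphic in $\C\setminus E$, with
\[
|G|<1,\qquad G(x)=\tfrac L4\,x^{-\ell}+O(x^{-\ell-1})\quad\hbox{at infinity}.
\]

{\em The inequality.} For $0<|\zeta|<1$ the number $\zeta^d+\zeta^{-d}$ is not in $[-2,2]$. By \eqref{disc}, $H_B(\zeta)$ then has no eigenvalue in $E$, and
\[
\Phi(\zeta)=\zeta^{-\ell}\,G(H_B(\zeta))
\]
is holomorphic. Since $H_B(\zeta)^{-1}=\zeta\,(B+\zeta^2B^*)^{-1}$, the singularity at $0$ is removable and
\[
\Phi(0)=\frac L4\,B^{-\ell}=\frac L{4a}\,B^k .
\]
Let $|\zeta_0|=1$. We apply Rellich's theorem \cite[Chapter II, \S6]{kato} to the analytic family $H_B(e^{i\theta})$, which is Hermitian for real $\theta$. In a complex neighborhood of $\zeta_0$ it gives $H_B(\zeta)=V(\zeta)\Lambda(\zeta)V(\zeta)^{-1}$, with $\Lambda$ diagonal, $V$ holomorphic and $V(\zeta_0)$ unitary. Hence $\limsup\|\Phi(\zeta)\|\leq1$ as $\zeta\to\zeta_0$ in $\D$. The maximum principle yields $\|B^k\|\leq4a/L$.
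\smallskip

{\em An extremal measure.} We use the subscripts $\pm$ for boundary values on $E$ from the upper and lower half planes, and we set
\[
u(x)=q(x)\cosh^2\frac{g(x)}4,\qquad d\nu_\pm(t)=\mp\frac1{2i\pi}\,u_\pm(t)\,dt .
\]
If $\sigma$ has jumps $\epsilon_j$ at the points $t_j$, then $\Re g(x)=\sum_j\epsilon_j\log|x-t_j|$. We have $|\epsilon_j|\leq2$, with equality only if $q(t_j)=0$. Since $|u|\leq|q|\,e^{|\Re g|/2}$, it follows that $u(x)=O\big(\sum_j|x-t_j|^{-1/2}\big)$ near $E$. The measures $\nu_\pm$ are therefore finite, and we may shrink a large circle onto $E$, using dominated convergence, to obtain
\begin{equation}\label{res}
\sum_\pm\int_EQ_\pm\,d\nu_\pm=\hbox{the coefficient of $1/x$ in the expansion of $Qu$ at infinity.}
\end{equation}
This holds whenever $Qu$ is holomorphic in $\C\setminus E$, and $Q$ is bounded near $E$ and has boundary values almost everywhere.

Except at the points $t_j$, we have $g_\pm=\tilde g\mp i\pi\sigma$ on $E$, with $\tilde g$ real. Thus $|G_\pm|=1$. From $Gu=\frac12\,q\sinh(g/2)$ we also get
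\[
G_\pm\,d\nu_\pm=\frac1{4\pi}\,|q|\cosh(\tilde g/2)\,dt\geq0 .
\]
Since $u(x)\sim x^{\ell-1}$ at infinity, \eqref{res} with $Q=G$ gives $\|\nu_+\|+\|\nu_-\|=L/4$.

For $x\notin E$, let $w(x)$ be the solution of $a\,(w+1/w)=D(x)$ with $|w|<1$. This function is holomorphic, $w(x)\sim a\,x^{-d}$ at infinity, and $|w_\pm|=1$. If $t\in E$ and $\zeta^d=w_\pm(t)$, then $(\zeta^2,\zeta t)\in\Gamma_A$ by \eqref{disc}. We can thus define a measure $\nu$ on $\Gamma_A$, with $\|\nu\|\leq L/4$, by
\[
\int F\,d\nu=\sum_\pm\int_E\ \frac1d\sum_{\zeta^d=w_\pm(t)}\zeta^\ell\,F(\zeta^2,\zeta t)\ d\nu_\pm(t).
\]
Let $F=z^m\eta^j$ with $m,j\geq0$. The average over $\zeta$ is zero unless $\ell+2m+j=nd$ for some integer $n$, in which case it equals $w_\pm^n\,t^j$. In that case $w^nx^ju\sim a^nx^{-2m-1}$ at infinity, and \eqref{res} gives
\begin{equation}\label{mom}
\int z^m\eta^j\,d\nu=\begin{cases}a^n&\hbox{if $m=0$ and $j+\ell=nd$,}\\0&\hbox{otherwise.}\end{cases}
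\end{equation}
Hence $\nu$ is admissible and $\int\eta^k\,d\nu=a$. By Lemma~\ref{lem1}, $\|B_\nu^k\|\geq4a/L$.
\smallskip

{\em The matrix $B_\nu$ is a weighted shift.} Let $\rho(z,\eta)=(\omega^2z,\omega\eta)$. The definition of $\nu$ shows that $\int F\circ\rho\,d\nu=\omega^{-\ell}\int F\,d\nu$, so $|\nu|$ is invariant under $\rho$. The operator $U:F\mapsto F\circ\rho$ is then unitary on $\Hh$ and preserves $Z\Hh$ and $\K$. Moreover $Ue=e$ and $UB_\nu=\omega B_\nu U$ on $\K$.

Since $p_{B_\nu}$ divides $p_A$, we have $B_\nu^d=aI$. The vectors $B_\nu^je$, $0\leq j<d$, are thus nonzero, and they are eigenvectors of $U$ for the distinct eigenvalues $\omega^j$. They form an orthogonal basis of $\K$, so $\dim\K=d$ and $p_{B_\nu}=p_A$. If we normalize these vectors and list them in reverse order, the matrix of $B_\nu$ is $M(\beta_1,\dots,\beta_d)$ with all $\beta_j>0$.
\end{proof}

Suppose now that $A$ is not normal. Its eigenvalues $\omega^j\lambda$ are then interior to $W(A)$: otherwise all of them would be on the boundary, where an eigenvalue is always reducing. Since $W(A)$ is the numerical range of a real matrix, $c=\varphi(\lambda)/\lambda$ is positive. Since $\varphi(\omega x)=\omega\varphi(x)$, we have $\varphi(B)=cB$ for all $B\in\I(A)$. Let $R$ be the numerical radius of $A$. The Schwarz lemma for $\varphi^{-1}/R$ and the inequality $|\varphi|<1$ give
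\begin{equation}\label{c}
1/R\leq c<1/\lambda .
\end{equation}

\begin{theorem}\label{th5}
If $A$ satisfies {\rm(H)} and is not normal, then the maximum of $\psi(N)=\psi_{cb}(N)$ over the $d\times d$ weighted shifts $N$ with $W(N)=W(A)$ is
\begin{equation}\label{psis}
\psi_s(A):=\max_{1\leq k\leq d-1}\frac{4\,|\det A|\,c^k}{L_{d-1-k}} .
\end{equation}
\end{theorem}
\begin{proof}
It is shown in \cite[Lemma\,1 and Section\,3]{cg} that a weighted shift satisfies $\psi(N)=\psi_{cb}(N)=\max_{0\leq k\leq d-1}c^k\|N^k\|$. The index $k=0$ can be omitted because $c\,\|N\|\geq cR\geq1$. It remains to apply Theorem~\ref{th4}.
\end{proof}

\noindent{\bf Remark\,1.} For $d=3$, let $r$ be the radius of the largest disk centered at $0$ and contained in $W(A)$. The eigenvalues of $A+A^*$ are $2R$, $2r{-}2R$, $-2r$, and their product is $2a$. Hence $a=4Rr(R{-}r)$ and
\[
E=[-2R,-2r]\cup[2r{-}2R,2R{-}2r]\cup[2r,2R].
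\]
We find $L_0=8(R{-}r)$ and $L_1=8R(R{-}r)$, so the largest values of $\|B\|$ and $\|B^2\|$ are $2r$ and $2Rr$. As $cR\geq1$, we get $\psi_s(A)=2c^2Rr$. Every $3\times3$ matrix satisfying (H) is unitarily similar to a weighted shift \cite{hmprs}. Thus $2c^2Rr$ is the largest ratio among {\em all} $3\times3$ matrices with this numerical range.\medskip

\noindent{\bf Remark\,2.} For positive weights, $E$ is the spectrum of the periodic Jacobi matrix with zero diagonal and off-diagonal entries $\alpha_j$. Theorem~\ref{th4} then says that
\[
\alpha_{j+1}\cdots\alpha_{j+\ell}\geq\tfrac14\,L_{\ell-1}\qquad(1\leq\ell\leq d{-}1),
\]
and that, for each $\ell$, equality is reached by some weights with the same spectrum. The case $\ell=1$ of the inequality is the known estimate $|E|\leq4\min_j\alpha_j$; see \cite{pr}.

\section{Weighted shifts need not be the worst matrices}
By Theorem~\ref{th4}, a matrix $B\in\I(A)$ whose ratio is realized by a power of $\varphi$ satisfies $\psi(B)\leq\psi_s(A)$. This inequality can fail for the other matrices of $\I(A)$.

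\begin{theorem}\label{th6}
Assume that $A$ satisfies {\rm(H)} and is not normal, that $d\geq4$ is even, that $0\notin E$, and that the maximum in \eqref{psis} is attained at an even $k$. Then there is $B\in\C^{d,d}$ with $W(B)=W(A)$ and $\psi(B)>\psi_s(A)$. These assumptions hold for $A=M(4,3,2,3)$.
\end{theorem}
\begin{proof}
We keep the notation of the proof of Theorem~\ref{th4}. Here $\ell$ is even and $2\leq\ell\leq d{-}2$. As $E=-E$, we may replace $q(t)$ by $(q(t)-q(-t))/2$, which is still a minimizer, and so assume that $q$ is odd. Then $u(x)/x$ is holomorphic in $\C\setminus E$. Consequently the proof of \eqref{mom} is also valid for $j=-1$.

Since $0\notin E$, the function $\chi=(1+z)/\eta$ is continuous on $\Gamma_A$, and it is real by \eqref{real}. We have $\sum_{j=0}^{d-1}\chi\circ\rho^j=0$, whence $\int\chi\,d|\nu|=0$. We fix $\varepsilon>0$ with $\varepsilon|\chi|\leq1$ and set $\nu'=(1+\varepsilon\chi)\,\nu$. Then $\|\nu'\|=\|\nu\|\leq L/4$.

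Let $[f]_j$ denote the coefficient of $\eta^j$ in the polynomial of degree less than $d$ which interpolates $f$ at the roots of $\eta^d=a$. From \eqref{mom}, the measure $\nu'$ is admissible and
\[
\int f(\eta)\,d\nu'=a\,\big([f]_k+\varepsilon\,[f]_{k+1}\big)
\]
for every polynomial $f$. Lemma~\ref{lem1} provides a single matrix $B\in\I(A)$ such that
\[
\|f(B)\|\geq\frac{4a}L\,\big|[f]_k+\varepsilon\,[f]_{k+1}\big| .
\]
Both sides depend only on the values of $f$ at the eigenvalues. We may therefore take $f(\eta)=b(c\eta)$, where, for small $\tau>0$, $b$ is the Blaschke product
\[
b(\xi)=\xi^{k-1}\frac{\xi-\tau}{1-\tau\xi}=\xi^k+\tau\,(\xi^{k+1}-\xi^{k-1})+O(\tau^2).
\]
Then $[f]_k=c^k+O(\tau^2)$ and $[f]_{k+1}=\tau c^{k+1}+O(\tau^2)$. The function $b\circ\varphi$ is bounded by $1$ and is a uniform limit of polynomials on $W(A)$, and $b(\varphi(B))=f(B)$. Hence
\[
\psi(B)\geq\frac{4a\,c^k}L\,\big(1+\varepsilon c\,\tau+O(\tau^2)\big)>\psi_s(A)
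\]
for $\tau$ small enough.

For $A=M(4,3,2,3)$ we have $a=72$ and $D(x)=x^4-38x^2+145$. Thus $E=E_+\cup(-E_+)$, with
\[
E_+=[\sqrt{10}-3,\ 3\sqrt2-1]\cup[3\sqrt2+1,\ \sqrt{10}+3],
\]
and $0\notin E$. The polynomials $1$, $t$ and $t^2-(\sqrt{10}-1)^2$ are minimizers in \eqref{Lj}, since $E$ is symmetric and $\sqrt{10}-1$ is the median of $E_+$. They give
\[
L_0=8,\qquad L_1=12\,(\sqrt{10}-\sqrt2),\qquad L_2=32\,(\sqrt{10}-1).
\]
The terms $k=1,2,3$ of \eqref{psis} are therefore
\[
(\sqrt{10}+1)\,c,\qquad 3\,(\sqrt{10}+\sqrt2)\,c^2,\qquad 36\,c^3 .
\]
The second one is the largest whenever $0.31\leq c\leq0.38$. Here $R=(\sqrt{10}+3)/2$ and $\lambda=72^{1/4}$, so \eqref{c} gives $0.32<c<0.35$.
\end{proof}

\section{Some comments}
The proofs rely on several ideas from earlier work.\medskip

a) Passing from a dual extremal measure to a compressed multiplication operator is the method of Sarason \cite{sar}, in the form given by Cole, Lewis and Wermer \cite{clw}. The statements closest to Theorem~\ref{th2} are the Pick theorems of Abrahamse \cite{abr} for multiply connected domains, and of Jury, Knese and McCullough \cite{jkm} for distinguished varieties in the bidisk. Theorem~\ref{th2} belongs to this family. Its particular feature is that the interpolation nodes are the eigenvalues, which makes the test objects exactly the matrices of $\I(A)$.\medskip

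b) The pencil $B+zB^*$ is the Agler--Young model \cite{ay} for the symmetrized bidisk. Pal and Shalit \cite{ps} used it, with a Hardy space on the curve, to obtain determinantal representations; see also \cite{dks}. The last assertion of Lemma~\ref{lem1} also follows from the Helton--Vinnikov theorem \cite{hv}. Lentzos and Pasley \cite{lp} proved that every Kippenhahn polynomial of degree $d$ invariant under the rotation of order $d$ comes from a weighted shift. Under (H), Theorem~\ref{th4} adds that this shift can be chosen to maximize any given power $k\leq d{-}1$, and gives the maximum.\medskip

c) For $\ell=1$, the function $G$ is the Ahlfors function of $E$, found by Pommerenke \cite{pom}. Exponentiating the Cauchy transform of a sign function is a classical device in the $L$-problem of moments \cite{ak}.\medskip

In \cite[Section\,4]{cg}, the fact that $\psi$ is realized by a power of $\varphi$ is called property b), and it is pointed out that rotation invariance of the numerical range does not imply it. Theorems~\ref{th4} and~\ref{th6} describe its role. Among the matrices satisfying it with a given numerical range as in Theorem~\ref{th5}, a weighted shift is always the worst. For $W(M(4,3,2,3))$, however, the property fails for every $4\times4$ matrix whose ratio is close enough to the supremum.

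For $d\geq4$, the supremum of $\psi$ over all of $\I(A)$ is characterized by Theorem~\ref{th2}, but we have no closed formula for it. We do not know whether it can exceed $\psi_s(A)$ when $d=5$.

\end{document}
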